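# Ordered and unstable convergence of the inexact trace minimization method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact trace minimization algorithm for $Ax=\lambda Bx$, with $A$ and $B$ symmetric positive definite of order $n$, is known to approach eigenvectors when its inner systems are solved by conjugate gradients (CG) to a fixed relative tolerance. We study which eigenvectors it finds, in exact arithmetic and without shifts. The subspaces, of dimension $s$, always converge linearly to a single eigenspace. If $B=I$ and the $s$ smallest eigenvalues are distinct, the smallest one is found from almost every initial subspace, however the CG processes are stopped. No other $B$, apart from multiples of $I$, has this property when $n\ge s+2$: for every sufficiently small tolerance, there is an open set of matrices $A$ for which the smallest eigenvalue is missed from an open set of initial subspaces. Even for $B=I$, a suitably chosen stopping rule can miss the second eigenvalue from an open set. When CG is replaced by a fixed polynomial solver, such as Chebyshev iteration, that meets the tolerance on the spectral interval of $A$, all $s$ smallest eigenvalues are found for every pencil and almost every initial subspace.

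*MSC:* 65F15

*Keywords:* Trace minimization; Ordered convergence; Conjugate gradient method; Eigenvalue

## 1. Introduction

Consider the problem of computing the $s$ smallest eigenvalues of
$$Ax=\lambda Bx, \tag{1.1}$$
where $A$ and $B$ are real symmetric positive definite matrices of order $n>s$. The trace minimization method of Sameh and Wisniewski [15] corrects each of $s$ Ritz vectors by solving a projected linear system. With exact solutions it generates the same subspaces as simultaneous iteration, so it finds the smallest eigenvalues from almost every start.

In practice the inner systems are solved approximately by the CG scheme. Sameh and Tong [14, Theorem 3.4] proved that the Ritz vectors still approach eigenvectors if each CG residual is reduced by a fixed factor $\gamma<1$. They pointed out that their theorem does not identify these eigenvectors. Convergence to the desired ones is called *ordered*, and convergence to others *unstable*. They regarded the latter as something that roundoff or Rutishauser's randomization [13] usually removes.

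Related work does not settle this question. Analyses of inexact inverse iteration [6,16] tie the outer convergence to a sequence of decreasing inner tolerances. The convergence estimates for preconditioned inverse iteration [4,9] identify the limit when the initial approximation is good enough; Alimisis et al. [3] have weakened this requirement for a single vector. Riemannian trust-region methods [1], which are close relatives of trace minimization, converge globally to critical points, and a randomized version that escapes saddle points is given in [5]. The recent analysis of sketched trace minimization [11] is local and assumes exact inner solutions. Finally, the saddle avoidance theorems in [10,12] require an iteration that is smooth, at least eventually. A CG step depends nonlinearly on its right-hand side, and the stopping test makes it discontinuous.

In this paper, we strengthen the theorem of Sameh and Tong and determine the limits of such a strengthening. Section 2 shows that the subspaces converge linearly to one eigenspace, with no assumption on gaps or multiplicities. In Section 3, we prove that the CG-based algorithm finds the smallest eigenvalue from almost every start, for all stopping rules at once. This requires an eigenvector condition, which always holds for $B=I$, and a mild condition on multiplicities. Section 4 shows that the constant in the eigenvector condition is sharp, that the result fails for every nonscalar $B$ with suitable $A$ and $\gamma$ when $n\ge s+2$, and that it does not extend to the second eigenvalue for all stopping rules. In Section 5, we obtain full ordered convergence for every pencil and almost every start with a fixed polynomial inner solver.

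We denote the eigenpairs of (1.1) by $(u_i,\lambda_i)$, with $\lambda_1\le\dots\le\lambda_n$ and $B$-orthonormal $u_i$. The smallest and largest eigenvalues of $A$ are $\alpha$ and $\beta$. An *eigenspace* is any subspace spanned by eigenvectors of (1.1). The $s$-dimensional subspaces form the Grassmann manifold $\mathrm{Gr}$, and "almost every" refers to its invariant measure. Unmarked norms are Euclidean or Frobenius norms. Arithmetic is exact, and no shifts, preconditioners or locking are used.

## 2. The inexact trace minimization method

We study the following form of the basic algorithm in [14,15].

**Algorithm 1.** Inexact trace minimization.

Choose $\mathcal X_0\in\mathrm{Gr}$. For $k=0,1,\dots$, do

1. Compute a basis $X_k$ of $\mathcal X_k$ with $X_k^TBX_k=I$ and $X_k^TAX_k=\Theta_k=\mathrm{diag}(\theta_{k,1},\dots,\theta_{k,s})$, in ascending order.
2. Let $P_k$ be the orthogonal projector onto $\{v: X_k^TBv=0\}$, and put $G_k=P_kAX_k$.
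3. For each column $g_{k,i}$ of $G_k$, solve $(P_kAP_k)d_{k,i}=g_{k,i}$ approximately in the range of $P_k$.
4. Put $Z_k=X_k-D_k$, where $D_k=[d_{k,1},\dots,d_{k,s}]$, and $\mathcal X_{k+1}=\mathrm{span}\,Z_k$.

End for

We drop subscripts when no confusion can arise. Since
$$Z^TBZ=I+D^TBD, \tag{2.1}$$
the matrix $Z$ has full rank. The termination condition of [14] is
$$\|g-PAPd\|\le\gamma\|g\|,\qquad 0<\gamma<1. \tag{2.2}$$
The restriction of $PAP$ to the range of $P$ has its spectrum in $[\alpha,\beta]$. Two inner solvers will be considered, both of the form $d=p(PAP)g$.

*The CG scheme.* We take $m\ge1$ steps from zero, keeping the exact solution if it is reached earlier. Then
$$1-tp(t)=\prod_l(1-t/\mu_l),\qquad \mu_l\in[\alpha,\beta], \tag{2.3}$$
with between $1$ and $n$ factors. (If $g=0$, take $p=1/\beta$.) In particular, the coefficients of $p$ are uniformly bounded. Unless stated otherwise, the step counts $m=m_{k,i}$ are arbitrary. The *first-passage rule* takes the smallest $m$ for which (2.2) holds.

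*A fixed polynomial.* We use the same $p$ for all $k$ and $i$, where
$$|1-tp(t)|\le\gamma<1\qquad\text{for } t\in[\alpha,\beta]. \tag{2.4}$$
Then (2.2) holds automatically.

**Lemma 2.1.** *For either solver there is a constant $c>0$ such that*
$$2g^Td-d^TAd\ge c\|g\|^2,\qquad \|d\|\le 2\|g\|/\alpha .$$

**Proof.** If $d^*$ is the exact solution, then $2g^Td-d^TAd=\|d^*\|_A^2-\|d^*-d\|_A^2$. For CG this is at least its value after one step, hence at least $\|g\|^2/\beta$. Under (2.4) it is at least $(1-\gamma^2)\|d^*\|_A^2\ge(1-\gamma^2)\|g\|^2/\beta$. The second inequality follows from $\alpha\|d\|^2\le d^TAd\le2g^Td$. □

The residual matrix $R=AX-BX\Theta$ satisfies $PR=G$ and $X^TR=0$. Consequently,
$$R=G-BXX^TG=O(\|G\|). \tag{2.5}$$
The next proof follows the usual argument based on a Łojasiewicz inequality; see [2].

**Theorem 2.2.** *For either solver and every $\mathcal X_0$, there are an eigenspace $\mathcal V$ and constants $C$ and $q<1$, depending on the run, such that $\mathrm{dist}(\mathcal X_k,\mathcal V)+\|G_k\|\le Cq^k$.*

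**Proof.** Let $f_k=\mathrm{tr}\,\Theta_k$. By (2.1) and Lemma 2.1,
$$f_{k+1}\le\mathrm{tr}(Z_k^TAZ_k)\le f_k-c\|G_k\|^2. \tag{2.6}$$
Thus $f_k$ decreases to a limit $f_*$, and $G_k\to0$.

Write $X=UY$, where $U=[u_1,\dots,u_n]$, and put $\Pi=YY^T$ and $\Lambda=\mathrm{diag}(\lambda_i)$. Then $\Pi$ is an orthogonal projector and
$$\Lambda\Pi-\Pi\Lambda=U^TRY^T-YR^TU=O(\|G\|).$$
Partition $\Pi$ according to the distinct eigenvalues. Its off-diagonal blocks are $O(\|G\|)$. Since $\Pi^2=\Pi$, each diagonal block $\Pi_\lambda$ satisfies $\Pi_\lambda-\Pi_\lambda^2=O(\|G\|^2)$, so its eigenvalues are within $O(\|G\|^2)$ of $0$ or $1$. Hence $f_k=\sum_\lambda\lambda\,\mathrm{tr}\,\Pi_\lambda$ is within $O(\|G_k\|^2)$ of the finite set of sums of subfamilies of $\lambda_1,\dots,\lambda_n$.

It follows that $f_*$ belongs to this set and that $f_k-f_*\le C\|G_k\|^2$ for large $k$. By (2.6), $f_k-f_*$ and $\|G_k\|$ decay geometrically. Since $\mathrm{dist}(\mathcal X_{k+1},\mathcal X_k)=O(\|G_k\|)$, the subspaces converge geometrically. The limit has zero residual and is therefore an eigenspace. □

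## 3. Convergence to the smallest eigenvalue

In this section the inner solver is CG. We use the following condition.

**(H)** There is a number $a\le2\alpha$ such that $Au=au$ for every eigenvector $u$ of (1.1) that belongs to $\lambda_1$.

It holds with $a=\alpha$ when $B$ is a multiple of $I$, and also for the test problem (1.3) of [14].

The proof of convergence rests on two lemmas. The first shows that a component along such an eigenvector cannot fade away gradually. For single-vector gradient iterations with $B=I$, the growth of this component is classical [7]. The second shows that, for almost every start, the component is never lost in finitely many steps.

**Lemma 3.1.** *Assume* (H)*. Let $u$ be an eigenvector belonging to $\lambda_1$, and let $c_k=X_k^TBu$. Then*
$$\|c_{k+1}\|\ge(1-C\|G_k\|)\|c_k\|,$$
*where $C$ depends only on $A$, $B$ and $s$.*

**Proof.** We have $Bu=bu$ with $b=a/\lambda_1>0$, and
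$$(I-P)u=BX(X^TB^2X)^{-1}c=O(\|c\|).$$
For $v$ in the range of $P$, it follows that
$$u^TPAPv=a\,u^Tv+O(\|c\|\,\|v\|).$$
Apply this repeatedly and use the uniform bound on the CG polynomial $p_i$ of the $i$th column. We get
$$u^Td_i=p_i(a)\,u^Tg_i+O(\|c\|\,\|G\|).$$
Let $r_i$ be the $i$th column of $R$ and $c^{(i)}$ the $i$th entry of $c$. By (2.5),
$$u^Tg_i=(Pu)^Tr_i=(\lambda_1-\theta_i)c^{(i)}+O(\|c\|\,\|G\|).$$
Therefore the $i$th entry of $Z^TBu$ is
$$\bigl[1+b\,p_i(a)(\theta_i-\lambda_1)\bigr]c^{(i)}+O(\|c\|\,\|G\|). \tag{3.1}$$
Since $a\le2\alpha$, every factor in (2.3) has modulus at most one at $t=a$. Hence $p_i(a)\ge0$, and the bracket in (3.1) is at least one. Finally, $X_{k+1}=Z(I+D^TBD)^{-1/2}Q$ for an orthogonal matrix $Q$, and $D=O(\|G\|)$. This gives the assertion. □

Put $U_s=[u_1,\dots,u_s]$. We call $\mathcal X=\mathrm{span}\,X$ *regular* if its Ritz values are distinct and $\det(U_s^TBX)\ne0$.

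**Lemma 3.2.** *Suppose that one of the following holds:*

(i) *$\lambda_1<\dots<\lambda_s$;*

(ii) *$AB=BA$, $2s\le n$, and no eigenvalue of* (1.1) *has multiplicity greater than $n-s$.*

*In case* (ii)*, take the $u_i$ to be mutually orthogonal common eigenvectors of $A$ and $B$. Then, for almost every $\mathcal X_0$, all the subspaces $\mathcal X_k$ are regular for every choice of the step counts.*

**Proof.** Fix $K$. Call $\mathcal X_0$ *$K$-regular* if $\mathcal X_0,\dots,\mathcal X_K$ are regular for every choice of step counts. We first find a nonempty open set of such subspaces.

In case (i), $\mathrm{span}\,U_s$ is regular and has $G=0$. By Lemma 2.1, the step is continuous there, uniformly in the step counts. So a neighborhood of $\mathrm{span}\,U_s$ is $K$-regular.

In case (ii), put $i'=n-s+i$, so that $i'>s$ and $\lambda_i<\lambda_{i'}$ for $1\le i\le s$. Consider the subspace spanned by
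$$y_i=u_i+\tau_iu_{i'},\qquad \tau_i>0.$$
The planes $\mathrm{span}\{u_i,u_{i'}\}$ are mutually orthogonal and invariant under $A$, $B$ and $P$. The range of $P$ meets each of them in a line. Thus the $y_i$ are Ritz vectors, and each inner system has a nonzero right-hand side and is solved exactly by one CG step. The outer step replaces $\tau_i$ by $\tau_i\lambda_i/\lambda_{i'}$.

The Ritz value of $y_i$ is strictly increasing in $\tau_i$. We can therefore choose $\tau_1,\dots,\tau_s$ in turn so that the subspaces of index $0,\dots,K$ are all regular. Near each of them, the Ritz vectors, the first CG iterates and the exact inner solutions vary continuously. Further CG steps only decrease the error in the $A$-norm. Hence the outer step is continuous at these subspaces, uniformly in the step counts, and we again obtain an open $K$-regular set.

Next, we pass from an open set to almost every subspace. Let $\mathbb F$ be the countable field generated by the entries of $A$, $B$ and $U_s$. Call a real $n\times s$ matrix *generic* if its entries are algebraically independent over $\mathbb F$. Almost every matrix is generic, so there is a generic $Y'$ whose span is $K$-regular.

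Let $Y$ be any generic matrix. The isomorphism $\mathbb F(Y)\to\mathbb F(Y')$ that fixes $\mathbb F$ and sends $Y$ to $Y'$ extends to an isomorphism $\sigma:\mathbb L\to\mathbb L'$ of their algebraic closures in $\mathbb C$. Consider any run starting from $\mathrm{span}\,Y$. We claim that, for $k\le K$, the subspace $\mathcal X_k$ has a real basis $Y_k$ with entries in $\mathbb L$ such that $\sigma(Y_k)$ is real and spans the $k$th subspace $\mathcal X_k'$ of some run starting from $\mathrm{span}\,Y'$.

This is true for $k=0$. Suppose it is true for $k$. Regularity is the nonvanishing of a polynomial over $\mathbb F$ in the entries of a basis, namely a discriminant times a determinant. Since $\mathcal X_k'$ is regular, so is $\mathcal X_k$.

The Ritz values $\theta_i$ of $\mathcal X_k$ are the roots of $\det Y_k^T(A-\theta B)Y_k$. Thus they lie in $\mathbb L$, and $\sigma$ maps them to the Ritz values of $\mathcal X_k'$, in some order. In particular, $\sigma(\theta_i)$ is real. An unnormalized Ritz vector $x_i$ can be chosen with entries in $\mathbb F(Y_k,\theta_i)$, and $\sigma(x_i)$ is then a real Ritz vector of $\mathcal X_k'$. The normalization is immaterial, because a CG iterate is homogeneous in its right-hand side.

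The projector $P$ and the Krylov vectors are rational expressions in $Y_k$ and $x_i$. So is the CG iterate $W(W^TAW)^{-1}W^Tg_i$, where the columns of $W$ are the independent Krylov vectors. The map $\sigma$ preserves rational operations and linear independence. It therefore carries $Y_{k+1}=[x_i-d_i]_{i=1}^s$ to a real basis of the subspace obtained from $\mathcal X_k'$ with a permutation of the same step counts. This proves the claim.

Thus every generic $Y$ spans a $K$-regular subspace, for every $K$. □

**Theorem 3.3.** *Assume* (H) *and either* (i) *or* (ii) *of Lemma* 3.2*. Let $j$ be the smaller of $s$ and the multiplicity of $\lambda_1$. There is a null set in $\mathrm{Gr}$ such that, for every $\mathcal X_0$ outside it and every choice of CG step counts $m_{k,i}\ge1$, the subspaces converge linearly to an eigenspace containing $j$ independent eigenvectors that belong to $\lambda_1$. In particular,*
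$$\theta_{k,i}\to\lambda_i,\qquad 1\le i\le j.$$

**Proof.** Take the null set of Lemma 3.2, and let $\mathcal V$ be the limit given by Theorem 2.2. Choose $k_0$ so that $C\|G_k\|\le1/2$ for $k\ge k_0$, with $C$ as in Lemma 3.1.

Let $u$ be a nonzero vector in $\mathrm{span}\{u_1,\dots,u_j\}$. Regularity gives $X_{k_0}^TBu\ne0$. Since $\sum_k\|G_k\|<\infty$,
$$\inf_{k\ge k_0}\|X_k^TBu\|\ge\|X_{k_0}^TBu\|\prod_{k\ge k_0}(1-C\|G_k\|)>0.$$
Hence no such $u$ is $B$-orthogonal to $\mathcal V$. Eigenvectors belonging to other eigenvalues are $B$-orthogonal to all these $u$, so $\mathcal V$ contains at least $j$ independent eigenvectors belonging to $\lambda_1$. □

The exceptional set does not depend on $\gamma$ or on the stopping rule. The theorem therefore also covers the heuristic stopping strategy of [14, Section 3.3].

## 4. Unstable convergence

We now show that unstable convergence can occur on open sets, even when the tolerance is small.

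### 4.1. The iteration near an eigenspace

Let $\mathcal V\in\mathrm{Gr}$ be spanned by $B$-orthonormal eigenvectors $V=[v_1,\dots,v_s]$ with eigenvalues $\nu_1\le\dots\le\nu_s$. Let $\mathcal W$ be its $B$-orthogonal complement and $P_0$ the orthogonal projector onto $\mathcal W$. Define the symmetric operators
$$\hat A=P_0A|_{\mathcal W},\qquad \hat B=P_0B|_{\mathcal W},\qquad H_i=\hat A-\nu_i\hat B .$$
Every subspace near $\mathcal V$ is $\mathrm{span}(V+E)$ for a unique $E=[e_1,\dots,e_s]$ with columns in $\mathcal W$.

**Lemma 4.1.** *Suppose that the solver is a fixed polynomial, or that it is CG and the $\nu_i$ are distinct. If $p_i$ is the polynomial used for the $i$th column, one outer step replaces $e_i$ by*
$$e_i'=e_i-p_i(\hat A)H_ie_i+O(\|E\|\,\|e_i\|). \tag{4.1}$$
*For CG, the $i$th right-hand side is $g_i=H_ie_i+O(\|E\|\,\|e_i\|)$. The estimates are uniform in the step counts.*

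**Proof.** We may assume
$$x_i=v_i+e_i+O(\|E\|\,\|e_i\|). \tag{4.2}$$
For a fixed polynomial, the new subspace does not depend on the basis, so we take $X=V+E$. For CG, the matrices $(V+E)^TB(V+E)$ and $(V+E)^TA(V+E)$ differ from $I$ and $\mathrm{diag}(\nu_i)$ by $O(\|E\|^2)$. Thus, with the appropriate sign, $x_i-v_i-e_i$ is a smooth function of $E$ with zero differential at $E=0$. It vanishes whenever $e_i=0$, which gives (4.2).

Since $P=P_0+O(\|E\|)$ and $PBx_i=0$,
$$g_i=P(A-\nu_iB)(x_i-v_i)=H_ie_i+O(\|E\|\,\|e_i\|).$$
Hence $Z=V(I+F)+\tilde E$, where the $i$th column of $F$ is $O(\|E\|\,\|e_i\|)$ and the $i$th column of $\tilde E$ lies in $\mathcal W$ and has the form (4.1). The new coordinate is $E'=\tilde E-\tilde E(I+F)^{-1}F$, and (4.1) follows. □

Let $T$ be positive definite and $H$ symmetric and nonsingular on $\mathcal W$. For $g\ne0$, let $\rho_m(g)$ be the relative residual after $m$ CG steps for $Td=g$. Call $m$ *admissible* if $\rho_m\le\gamma$ and $\rho_l\ge\gamma$ for $1\le l<m$.

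A *trap* for $(T,H,\gamma)$ is a closed cone $\mathcal K\subset\mathcal W$ with nonempty interior, together with a linear functional $\ell$ that is positive on $\mathcal K\setminus\{0\}$, having the following property. For every nonzero $e\in\mathcal K$ and every $m$ admissible for $g=He$, the corresponding CG polynomial $p$ satisfies
$$e^+:=e-p(T)He\in\mathrm{int}\,\mathcal K,\qquad \ell(e^+)<\ell(e).$$

**Lemma 4.2.** *Suppose that $(T,H,\gamma)$ has a trap. There is $\delta>0$ such that, if the $\nu_i$ are distinct, $\|\hat A-T\|<\delta$ and $\|H_i-H\|<\delta$ for all $i$, then Algorithm* 1 *with the first-passage rule converges to $\mathcal V$ from a nonempty open set. If the $\nu_i$ are simple eigenvalues of* (1.1)*, the same holds for every nearby pencil and the corresponding eigenspace.*

**Proof.** We claim that there are $\delta_0>0$ and $q<1$ with the following property. Let $e\in\mathcal K$ with $\ell(e)=1$. Let $p$ be the first-passage polynomial of a consistent positive semidefinite system whose matrix and right-hand side are within $\delta_0$ of $TP_0$ and $He$. Then every $y\in\mathcal W$ within $\delta_0$ of $e-p(T)He$ satisfies $y\in\mathcal K$ and $\ell(y)\le q$.

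Otherwise, take a sequence of violations with $\delta_0\to0$ and $q\to1$. By compactness, we may assume that $e$ converges and that the step count $m$ is constant. The relative residuals before step $m$ exceed $\gamma$. By induction on $l\le m$, the $l$th Krylov space of the limiting system has dimension $l$, and the $l$th CG polynomials and residuals converge to those of that system. Hence $m$ is admissible in the limit, and the definition of a trap is contradicted.

Apply the claim to (4.1), divided by $\ell(e_i)$. If $\delta$ and $\|E\|$ are small, then $e_i\in\mathcal K$ implies $e_i'\in\mathcal K$ and $\ell(e_i')\le q\,\ell(e_i)$. On $\mathcal K$, the functional $\ell$ is comparable to the norm. Thus every sufficiently small $E$ with columns in $\mathrm{int}\,\mathcal K$ converges to zero.

For the last assertion, the perturbed complement can be mapped onto $\mathcal W$ by an orthogonal matrix close to $I$. Such a change of coordinates commutes with the algorithm and preserves the strict inequalities in the hypothesis. □

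We use the lemma as follows. Split $\mathbb R^n=\mathcal V\oplus\mathcal W$ into orthogonal $B$-invariant subspaces. Choose a positive definite $T$ on $\mathcal W$ such that $H=T-\hat B$ is nonsingular and indefinite and $(T,H,\gamma)$ has a trap. Let $v_1,\dots,v_s$ be $B$-orthonormal eigenvectors of $B$ in $\mathcal V$, and define
$$A|_{\mathcal W}=T,\qquad Av_i=\nu_iBv_i, \tag{4.3}$$
with distinct $\nu_i$ sufficiently close to $1$. The pencil $(T,\hat B)$ has an eigenvalue below $1$ and none equal to $1$. Hence the $\nu_i$ are simple, $\lambda_1<\nu_1$, and Lemma 4.2 applies.

We say that the algorithm *misses* $\lambda_1$ if, with the first-passage rule, $\lim_k\theta_{k,1}>\lambda_1$ on a nonempty open set of initial subspaces. The construction (4.3) shows that this happens for $(A,B)$ and all nearby pencils.

### 4.2. Sharpness of condition (H)

**Theorem 4.3.** *Let $n\ge s+3$.*

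(a) *For every $\gamma\in(0,1)$, the algorithm misses $\lambda_1$ for a nonempty open set of pencils.*

(b) *For every $\varepsilon>0$ and every sufficiently small $\gamma$, it misses $\lambda_1$ for a pencil with $\lambda_1<\dots<\lambda_s$ that satisfies* (H) *with $2\alpha$ replaced by $(2+\varepsilon)\alpha$.*

**Proof.** Let $T_2=(t_{ij})$ be a positive definite $2\times2$ matrix with $|t_{12}|/t_{11}>\gamma$, and let $z$ be one of its eigenvalues. Choose $a>\mathrm{tr}\,T_2$ and put
$$f=\begin{pmatrix}1\\0\end{pmatrix},\qquad w=T_2^{-1}f,\qquad B_2=\frac{T_2}{4}+\frac{ff^T}{2f^Tw},\qquad b=a+\frac{\det T_2}{a-\mathrm{tr}\,T_2}.$$
Take $B=I$ on $\mathcal V$. On $\mathcal W=\mathbb R\oplus\mathbb R^2\oplus\mathbb R^{n-s-3}$, take
$$T=a\oplus T_2\oplus zI,\qquad \hat B=b\oplus B_2\oplus\tfrac z4I.$$
The matrix $T_2^{-1}B_2$ has the eigenvalue $3/4$, with eigenvector $w$, and the eigenvalue $1/4$. Since $b>a$, the operator $H=T-\hat B$ is nonsingular and indefinite.

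Regard $w$ and $f$ as vectors in $\mathcal W$. For $g=Hw=f/4$, we have $\rho_1=|t_{12}|/t_{11}>\gamma$ and $\rho_2=0$. So $m=2$ is the only admissible count for $e$ near $w$. When $e$ also lies in the plane $\mathbb R^2$, the CG polynomial is
$$p_*(t)=(\mathrm{tr}\,T_2-t)/\det T_2 .$$
The polynomial depends smoothly on the moments $g^TT^lg$, and components outside the plane change these moments only to second order. Therefore
$$e^+=Le+O(\|e-w\|^2),\qquad L=I-p_*(T)H=0\oplus T_2^{-1}B_2\oplus\tfrac14I.$$

Let $\mathcal Y$ be the span of the eigenvectors of $L$ for the eigenvalues $0$ and $1/4$, with a norm $|\cdot|$ in which $|Ly|\le|y|/4$. If $y\in\mathcal Y$ and $|y|\le\eta$, then
$$(w+y)^+=\bigl(\tfrac34+O(\eta^2)\bigr)(w+y^+),\qquad y^+\in\mathcal Y,\quad |y^+|\le\eta/3+O(\eta^2).$$
For small $\eta$, the cone $\{\tau(w+y):\tau\ge0,\ |y|\le\eta\}$, with $\ell=\tau$, is a trap.

For (a), take $t_{11}=t_{12}=1$, $t_{22}=2$ and $a=4$. For (b), take $t_{11}=t_{22}=1$, $t_{12}=t$ and $a=2+t$, where $t$ is small and $\gamma<t$. The $s+1$ smallest eigenvalues are then $a/b<\nu_1<\dots<\nu_s$. The eigenvector for $a/b$ satisfies $Au=au$, and $a/\alpha=(2+t)/(1-t)$ tends to $2$ as $t\to0$. □

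For example, with $s=1$ and $\nu_1=1$, the construction gives
$$A=\begin{pmatrix}4&0&0&0\\0&1&0&0\\0&0&1&1\\0&0&1&2\end{pmatrix},\qquad B=\frac14\begin{pmatrix}20&0&0&0\\0&4&0&0\\0&0&2&1\\0&0&1&2\end{pmatrix},$$
with eigenvalues $4/5,\,1,\,4/3,\,4$. For every $\gamma\in(0,1)$ and all small $\epsilon>0$, the iteration converges to the eigenvalue $1$ from a neighborhood of $(0,1,2\epsilon,-\epsilon)^T$.

### 4.3. An arbitrary nonscalar matrix B

In the preceding examples, the CG polynomial has the wrong sign on the desired eigenvector. The next construction uses the stopping test instead. Switching between one and two CG steps holds the error near the switching surface, as in the sliding motions of control theory.

**Theorem 4.4.** *Let $n\ge s+2$, and let $B$ have extreme eigenvalues $b_-<b_+$. If*
$$0<\gamma<\min\Bigl\{1,\ \frac{b_+-b_-}{2\sqrt{b_-b_+}}\Bigr\},$$
*then the algorithm misses $\lambda_1$ for a nonempty open set of positive definite matrices $A$.*

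**Proof.** Choose a $B$-invariant $\mathcal W$ of dimension $n-s$ containing a plane $\mathcal P$ on which $B=\mathrm{diag}(b_-,b_+)$. For the matrix $\hat B$ and the right-hand side $(\cos\phi,\sin\phi)\in\mathcal P$, one CG step has relative residual
$$\rho_1=\frac{(b_+-b_-)\tan\phi}{b_-+b_+\tan^2\phi}.$$
For $0\le\tan\phi<\sqrt{b_-/b_+}$, this function has positive derivative and increases from $0$ toward $(b_+-b_-)/(2\sqrt{b_-b_+})$. Choose $\phi$ in this range with $\rho_1=\gamma$, and put $f_1=(\cos\phi,\sin\phi)$ and $f_2=(-\sin\phi,\cos\phi)$. Then
$$\hat B^{-1}f_1=\omega_2(f_1+\sigma f_2),\qquad\omega_2>0,\quad\sigma<0.$$
The one-step and two-step CG polynomials for $f_1$ are
$$p_1(t)=\omega_1:=\frac1{f_1^T\hat Bf_1},\qquad p_2(t)=\frac{b_-+b_+-t}{b_-b_+}.$$
Both are at least $1/b_+$ on the spectrum of $\hat B$.

Define a symmetric $S$ on $\mathcal P$, in the basis $f_1,f_2$, by
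$$S=\begin{pmatrix}1&-1\\-1&2/\sigma\end{pmatrix}.$$
Its determinant is negative. Moreover, $Sp_m(\hat B)f_1=\kappa_mf_1+\psi_mf_2$, where
$$\kappa_1=\omega_1>0,\qquad \psi_1=-\omega_1<0,\qquad \kappa_2=\omega_2(1-\sigma)>0,\qquad \psi_2=\omega_2>0.$$
On the orthogonal complement of $\mathcal P$ in $\mathcal W$, put $S=MI$ with a fixed $M>b_+\max\{\kappa_1,\kappa_2\}$. For small $\eta>0$, let $h=\eta^2$, $T=\hat B+hS$ and $H=hS$.

In terms of $g=He$, the step is $g^+=g-hSp(T)g$. Consider
$$g=f_1+\xi f_2+y,\qquad |\xi|\le\eta,\quad y\perp\mathcal P,\quad\|y\|\le\eta. \tag{4.4}$$
The vector $y$ enters the moments $g^TT^lg$ only to second order. Hence $\rho_1(g)=\gamma+c\,\xi+O(\eta^2)$ with a constant $c>0$, while $\rho_2(g)=O(\eta)$. For small $\eta$, an admissible $m$ is therefore $1$ or $2$. It must be $2$ if $\xi\ge\eta/2$, and it must be $1$ if $\xi\le-\eta/2$. In either case $p=p_m+O(\eta)$.

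Writing $g^+=\tau(f_1+\xi^+f_2+y^+)$, we obtain
$$\tau=1-h(\kappa_m+O(\eta)),\qquad \xi^+=\xi-h(\psi_m+O(\eta)),$$
$$\|y^+\|\le\bigl[1-h(M/b_+-\kappa_m-O(\eta))\bigr]\|y\| .$$
Thus $0<\tau<1$ and $\|y^+\|<\eta$. If $|\xi|\le\eta/2$, then $|\xi^+|\le\eta/2+O(\eta^2)<\eta$. If $|\xi|\ge\eta/2$, the signs of $\psi_1$ and $\psi_2$ give $|\xi^+|<|\xi|$.

The inverse image under $H$ of the cone generated by (4.4), with $\ell(e)=f_1^THe$, is therefore a trap. Construction (4.3) completes the proof. □

Pencils with simple eigenvalues are dense for each fixed $B$. Theorems 3.3 and 4.4 thus give the following characterization.

**Corollary 4.5.** *Fix $B$ and $s\le n-2$, and use CG with the first-passage rule. The following are equivalent.*

(a) *For every $\gamma\in(0,1)$ and every positive definite $A$ for which* (1.1) *has simple eigenvalues, $\theta_{k,1}\to\lambda_1$ from almost every $\mathcal X_0$.*

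(b) *$B$ is a multiple of the identity.*

### 4.4. The second eigenvalue

Theorem 3.3 allows every stopping rule. At that level of generality it cannot be extended to $\lambda_2$, even if (2.2) is imposed.

**Theorem 4.6.** *Let $A=\mathrm{diag}(101,102,103,104)$, $B=I$, $s=2$ and $\gamma\in(0,1)$. There are a rule for choosing CG step counts that satisfies* (2.2) *and a nonempty open set of initial subspaces from which $\mathcal X_k\to\mathrm{span}\{u_1,u_3\}$.*

**Proof.** Write the subspace as the span of
$$y_1=u_1+\xi u_2+\eta u_4,\qquad y_2=u_3+\chi u_2+\varphi u_4,$$
with $\xi,\eta,\varphi>0$. Put $\zeta=\chi\xi/(\eta^3\varphi)$. All estimates below hold as $\max\{\xi,\eta/\xi,\varphi\}\to0$, uniformly for bounded $\zeta$. The inner systems have dimension two, so two CG steps solve them exactly.

If both systems are solved exactly, the new subspace is spanned by $\hat y_1=\lambda_1A^{-1}y_1$ and $\hat y_2=\lambda_3A^{-1}y_2$. The quantities $\xi,\eta,\chi,\varphi$ are multiplied by $\frac{101}{102},\frac{101}{104},\frac{103}{102},\frac{103}{104}$, respectively. Hence
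$$\zeta'=K_0\zeta,\qquad K_0=104^4/(101\cdot102)^2\in(1,1.11). \tag{4.5}$$

Now use one CG step for the first column and two for the second. The first Ritz vector is, up to scaling, $x_1=y_1-(\frac32+o(1))\eta\varphi\,y_2$. The exactly corrected second column is orthogonal to $x_1$. It is therefore proportional to $\hat y_2+\tau\hat y_1$, where
$$\tau=\bigl(\tfrac32-\tfrac{103}{104}+o(1)\bigr)\eta\varphi>0 .$$

The range of $P$ has the basis $n_2=u_2-\xi u_1-\chi u_3$, $n_4=u_4-\eta u_1-\varphi u_3$. Both $n_2^Tn_4$ and $n_2^TAn_4$ are $O(\xi\eta)$, and
$$g_1=(1+o(1))\xi n_2+(3+o(1))\eta n_4.$$
Let $w=w_2n_2+w_4n_4$ be the exact first correction minus the computed one. The CG step length is $1/102+o(1)$, so
$$w_4=\bigl(\tfrac3{104}-\tfrac3{102}+o(1)\bigr)\eta<0 .$$
The Galerkin condition $g_1^TAw=0$ then gives $w_2=(c_1+o(1))\eta^2/\xi$ with a constant $c_1>0$. The relative residual is $O(\eta/\xi)$, so (2.2) holds.

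The new subspace is spanned by $\hat y_1+(1+o(1))w$ and $\hat y_2+\tau\hat y_1$. Equivalently, it is spanned by
$$\hat y_1+(1+o(1))w\qquad\text{and}\qquad\hat y_2-\tau(1+o(1))w.$$
The components of $w$ along $u_1$ and $u_3$ are $O(\eta^2)$ and $O(\eta\varphi)$. Restoring the form of $y_1,y_2$, we find that $\xi,\eta,\varphi$ are multiplied by $\frac{101}{102},\frac{99}{102},\frac{103}{104}$, up to $o(1)$, and that
$$\chi'=\tfrac{103}{102}\chi-(c_2+o(1))\eta^3\varphi/\xi,\qquad c_2>0.$$
Consequently, for a constant $c_3>0$,
$$\zeta'=K_1\zeta-c_3+o(1),\qquad K_1=101\cdot102\cdot104/99^3\in(1,1.11). \tag{4.6}$$

Use (4.5) when $\zeta\le2c_3$, and (4.6) otherwise. If $\xi$, $\eta/\xi$ and $\varphi$ are small enough, the interval $c_3/2<\zeta<3c_3$ is invariant. Both steps also reduce $\xi$, $\eta/\xi$ and $\varphi$ by a fixed factor. These conditions define the required open set. □

## 5. A Chebyshev-type variant

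Full ordered convergence can be recovered, under the same tolerance, by fixing the inner polynomial. Chebyshev iteration on $[\alpha,\beta]$ satisfies (2.4) in $O(\sqrt{\beta/\alpha}\,\log(2/\gamma))$ steps, the same order as the standard bound for CG. If only an upper bound $\beta'\ge\beta$ is known, Chebyshev iteration on any interval $[\alpha',\beta']$ with $0<\alpha'<\beta'$ still satisfies (2.4) with some $\gamma<1$.

We use the following consequence of the center-stable manifold theorem [8]. The argument is that of Lee et al. [10], and this form is due to Musat and Boumal [12, Theorem 2].

**Theorem 5.1** ([12])**.** *Let $\Phi$ be a $C^1$ map of a smooth manifold into itself, with differential invertible almost everywhere. The points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set.*

**Theorem 5.2.** *Let $A$ and $B$ be any symmetric positive definite matrices, let $1\le s<n$, and use a fixed polynomial satisfying* (2.4)*. For almost every $\mathcal X_0$, the subspaces converge linearly to an eigenspace with eigenvalues $\lambda_1,\dots,\lambda_s$. In particular, $\theta_{k,i}\to\lambda_i$ for $1\le i\le s$. If $v_1,\dots,v_s$ are corresponding $B$-orthonormal eigenvectors in the limit, then*
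$$\limsup_{k\to\infty}\ \mathrm{dist}(v_i,\mathcal X_k)^{1/k}\le\gamma+(1-\gamma)\frac{\lambda_i}{\lambda_{s+1}}. \tag{5.1}$$

**Proof.** The step $\Phi(\mathcal X)=\mathrm{span}(X-p(PAP)PAX)$ does not depend on the basis $X$. By (2.1), it is a real analytic map of $\mathrm{Gr}$ into itself. By Lemma 4.1, its differential at an eigenspace is the direct sum of the operators
$$L_i=I-p(\hat A)H_i .$$
Condition (2.4) gives
$$(1-\gamma)\hat A^{-1}\preceq p(\hat A)\preceq(1+\gamma)\hat A^{-1}. \tag{5.2}$$
Thus $L_i$ is self-adjoint in the inner product defined by $p(\hat A)^{-1}$, and $I-L_i$ has the same inertia as $H_i$.

At an eigenspace belonging to the $s$ *largest* eigenvalues, every $H_i$ is negative semidefinite. All eigenvalues of the differential are then at least one, so it is invertible there. Since $\Phi$ is analytic and $\mathrm{Gr}$ is connected, the differential is invertible almost everywhere.

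If the eigenvalues of an eigenspace are not $\lambda_1,\dots,\lambda_s$, its $B$-orthogonal complement contains an eigenvector with eigenvalue below $\nu_s$. Then $H_s$ has a negative eigenvalue, and $L_s$ has an eigenvalue greater than one. By Theorem 5.1, only a null set converges to such eigenspaces. By Theorem 2.2, every other orbit converges linearly to an eigenspace with eigenvalues $\lambda_1,\dots,\lambda_s$.

At such a limit, $(1-\lambda_i/\lambda_{s+1})\hat A\preceq H_i\preceq\hat A$. Together with (5.2), this places the spectrum of $L_i$ in $[-\gamma,q_i]$, where $q_i$ is the right-hand side of (5.1). In the norm defined by $p(\hat A)^{-1}$, relation (4.1) gives
$$\|e_{k+1,i}\|\le(q_i+o(1))\|e_{k,i}\|.$$
Since $v_i+e_{k,i}\in\mathcal X_k$, the bound (5.1) follows. □

The factor in (5.1) has the form familiar from preconditioned inverse iteration [4,9]. It tends to the factor $\lambda_i/\lambda_{s+1}$ of the exact method [14, Theorem 2.2] as $\gamma\to0$. Here it is obtained from almost every start, with no closeness assumption.

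## 6. Conclusions

A fixed relative tolerance makes trace minimization with CG converge linearly, but it does not ensure that the limit is the desired one. For standard problems, under the mild conditions of Lemma 3.2, the smallest eigenvalue is found from almost every start with any stopping rule. For generalized problems, it can be missed from open sets of starts and pencils, however small the tolerance. When $n\ge s+2$, only multiples of the identity are free of such failures for all $A$ with simple spectrum and all $\gamma$. A fixed polynomial solver satisfying (2.4) gives ordered convergence of all $s$ Ritz values, for every pencil and almost every start.

One case remains open. Theorem 4.6 uses a specially designed stopping rule. We have not determined whether, for $B=I$ and the first-passage rule, the CG-based algorithm finds all of $\lambda_2,\dots,\lambda_s$ from almost every initial subspace.
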